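# Stagewise DP-SGD Overfits on Well-Conditioned Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ma, Lou and Xiong (IJCAI 2021) analyze stagewise DP-SGD when the empirical risk is Polyak-Łojasiewicz (PL) and one-point quasi-convex. They bound its excess empirical risk by $O(\alpha)$, where $\alpha=d\ln(1/\delta)/(n\epsilon)^2$, and state the bound $O(\max\{\alpha,n^{-1/2}\})$ for its excess population risk. We show that the population risk can be essentially $\sqrt\alpha$.

If the two conditions hold for the population and with overwhelming probability for the sample, the risk can be $n^{-\zeta}\sqrt\alpha$ for any fixed $\zeta>0$, already at $\epsilon=1$. If they hold for every dataset, the worst-case ratio of population risk to $\alpha$ is exponential in the privacy parameter until the risk reaches $\sqrt\alpha$. Upper bounds match these results up to $n^\zeta$ and a constant in the exponent, respectively. In particular, the stated bound cannot hold uniformly in the smoothness.

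The lower bounds concern the momentum-free algorithm with Gaussian initialization and polynomially many steps, at least $n^3$. They need $d\ge n\,\mathrm{polylog}\,n$ and $\epsilon/\sqrt{\ln(1/\delta)}$ within a factor $\ln n$ of one. The losses are $n$-smooth, and are bounded and $O(1)$-Lipschitz on a ball.

## 1 Introduction

A learner receives a sample $S=(z_1,\dots,z_n)$ from a distribution $P$. It wants a small population risk $F_P(w)=\mathbb E_{z\sim P}f(w,z)$, with $w\in\mathbb R^d$, but optimizes the empirical risk $F_S(w)=\frac1n\sum_i f(w,z_i)$. Under differential privacy (DP) [Dwork et al., 2006], the usual optimizer is DP-SGD [Abadi et al., 2016]. We compare its two utility measures.

**Definition 1.1. (Utility measures)** The excess empirical risk of an output $\hat w$ is $\mathbb E[F_S(\hat w)-\min F_S]$. Its excess population risk is $\mathrm{Pop}=\mathbb E F_P(\hat w)-\min F_P$.

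For convex losses, stability carries the empirical guarantee of DP-SGD over to the population at no cost beyond the statistical rate [Bassily et al., 2019]. The message of [Zhang et al., 2021] is that well-conditioned nonconvex losses behave in the same way. We determine how far this is true. Throughout,

$$m=\frac{\epsilon}{\sqrt{\ln(1/\delta)}},\qquad \alpha=\frac{d}{(nm)^2},\qquad \epsilon_\alpha=m\sqrt{\ln(1/\alpha)} .$$

The noise of DP-SGD depends on $(\epsilon,\delta)$ only through $m$, so $\epsilon_\alpha$ is its privacy parameter at $\delta=\alpha$. When $\delta$ and $\alpha$ are both $n^{-\Theta(1)}$, we have $\epsilon_\alpha=\Theta(\epsilon)$.

### 1.1 Related Works and Gaps

**Existing Upper Bounds**

U-1) Theorem 3.4 of [Zhang et al., 2021] states $\mathrm{Pop}=O(\max\{\alpha,n^{-1/2}\})$. Its displayed bound does not involve the smoothness $\beta$.

U-2) For smooth $\mu$-PL risks, [Lei and Ying, 2021] convert optimization error into population risk at the price of a factor $\beta/\mu$.

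U-3) Stability of the minimizer [Charles and Papailiopoulos, 2018] avoids this factor but takes the square root of the optimization error. Along these lines, [Kang et al., 2022] obtain $\tilde O(\sqrt\alpha)$ with high probability for noisy gradient descent.

U-4) For strongly convex losses, $\tilde O(\alpha+1/n)$ is privately achievable [Feldman et al., 2020].

**Existing Lower Bounds**

L-1) Minimax bounds [Bassily et al., 2014] are of order at most $\alpha+1/n$ here. Bounds for DP-SGD on particular models [Xu and Chen, 2026; Nishikawa et al., 2026] quantify the damage done by the injected noise.

L-2) [Annamalai, 2024] and [Steinke et al., 2024] design losses whose last iterate stores the history of DP-SGD. They study privacy leakage and impose no landscape conditions.

L-3) Nonprivate gradient descent can overfit on nonsmooth convex losses [Amir et al., 2021; Schliserman et al., 2025].

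**Gaps**

The first gap is between $\alpha$ and $\sqrt\alpha$. We know of no well-conditioned example on which DP-SGD attains empirical risk $O(\alpha)$ and has population risk polynomially larger than $\alpha+1/n$. *Is the square root in U-3 real?*

The second gap concerns quantifiers. Conditions on $F_S$ can be required for every dataset, or only with high probability, which is how they are usually verified. *Does the choice affect the rate?*

### 1.2 Our Contributions

**Overview**

Both answers are yes. Up to constant factors, the worst-case population risk of stagewise DP-SGD is bounded as follows, within the scope described below.

| The risk is well-conditioned for | Lower bound | Upper bound |
|---|---|---|
| $P$, and $S$ with probability $1-2e^{-cn\alpha}$ | $n^{-\zeta}\sqrt\alpha$ | $\sqrt\alpha$ |
| $P$ and every dataset | $\min\{\alpha e^{c\epsilon_\alpha},\sqrt\alpha\}$ | $\min\{\alpha e^{\epsilon_\alpha},\sqrt\alpha\}$ |

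The lower bounds are our contribution. The upper bounds adapt standard arguments and are included to certify tightness.

**Loss Design**

We build a smooth, star-convex PL loss on which DP-SGD executes a prescribed sequence of adaptive queries to the sample. The norm of its own noise serves as the clock. The iterate then moves a distance of order $\sqrt\alpha$ in a direction that encodes the answers. Storing information in the iterates is an idea from L-2 and L-3, and the use of many nearly orthogonal directions goes back to [Feldman, 2016].

Well-conditioning forbids any of these directions from having negative empirical slope. To overfit, the noisy queries must therefore find an *almost exactly* best direction among exponentially many. We achieve this by adding Gumbel perturbations to the slopes at every node of a tree. The argument combines the Gumbel-max identity (see [Maddison et al., 2014]) with level-by-level decoding, as for concatenated codes [Forney, 1966].

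**Assumptions**

The lower bounds apply to this algorithm with momentum off, a case that U-1 covers. They do not apply to all private algorithms. The loss depends on the hyperparameters and has $\beta\le n$; U-2 explains why $\beta$ must grow. Assumption 2.2 gives the parameter range, which includes $d\ge n\ln^{30}n$.

## 2 Preliminaries

### 2.1 Stochastic Nonconvex Optimization

A subscript $Q$, as in $F_Q$, denotes an average over $z\sim Q$. We identify a dataset with its empirical distribution.

**Assumption 2.1. (Regularity)** Each $f(\cdot,z)$ is $\beta$-smooth on $\mathbb R^d$. On a ball $\mathcal W$, $|f|\le1$ and $\|\nabla f\|\le L$. In particular, the gradient variance is bounded there.

**Definition 2.1. (Well-conditioned risk)** A risk $F$ is well-conditioned if it has a unique minimizer $w^*$, this minimizer lies in $\mathcal W$, and for all $w\in\mathbb R^d$,

$$\|\nabla F(w)\|^2\ge2\mu\,(F(w)-F(w^*)),\qquad \langle\nabla F(w),w-w^*\rangle\ge\theta\,(F(w)-F(w^*)).$$

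The case $\theta=1$ is star-convexity. The PL inequality implies quadratic growth [Karimi et al., 2016]:

$$F(w)-F(w^*)\ge\tfrac\mu2\|w-w^*\|^2. \tag{1}$$

**Remark 1.** By (1), a well-conditioned risk cannot be globally bounded or Lipschitz. Some assumption must be localized, and [Zhang et al., 2021, Remark 1] also work on a ball. We keep both landscape conditions global.

### 2.2 Differential Privacy and Stagewise DP-SGD

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one point.

**Definition 2.2. (Stagewise DP-SGD)** Stage $k=1,\dots,K$ uses $\eta^k=2^{-k}\eta^0$ and $T^k=2^kT^0$. Starting from the previous stage's output, it iterates

$$w_{j+1}=w_j-\eta^k(\text{mini-batch gradient at }w_j+\xi_j),\qquad \xi_j\sim\mathcal N(0,\pi^2I),$$

and returns one of $w_0,\dots,w_{T^k-1}$ uniformly at random. Mini-batches are fresh and uniform, of any size $B$. The initial point and the iterates are projected onto $\mathcal W$. The final output is $w^K$. As in [Zhang et al., 2021],

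$$\pi^2=\frac{c_2^2L^2\sum_kT^k}{(nm)^2},\qquad H:=\eta^0T^0=\frac1{c_4\theta\mu},$$

where $c_4\in(0,2)$ is fixed.

By Theorem 3.1 of that paper, there are constants $c_1,c_2$ for which the algorithm is $(\epsilon,\delta)$-DP whenever $\epsilon<c_1(B/n)^2\sum_kT^k$. We use this only for an upper bound, and only with $\epsilon\le\ln(1/\delta)$.

Put $\lambda=\ln n$ and $\tau_k=\eta^k\pi^2/(2-\eta^k)$.

**Assumption 2.2. (Parameter range)** We take $\theta=1$, $\mu=1/16$, $L$ the absolute constant of Theorem 3.1, and $\mathcal W=\{\|w\|\le1/L\}$. For a fixed exponent $A$ and a small constant $c_*$,

$$\lambda^{-1}\le m\le\lambda,\qquad d\ge n\lambda^{30},\qquad 2^K\alpha\le c_*,\qquad n^3\le T^0\le n^A .$$

The initial point is drawn from $\mathcal N(0,2\tau_1I)$.

The largest allowed $K$ is $\log_2(1/\alpha)-O(1)$, which meets the prescription of [Zhang et al., 2021]. Their step-size requirement is also met, since $\eta^0\le\theta/(2\beta)$ when $\beta\le n$.

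Constants may depend on $c_2$, $c_4$ and the number of rounds $J$ below. We take $n$ large in terms of these and $A$.

## 3 Lower Bounds for Stagewise DP-SGD

### 3.1 Loss Description

Fix an integer $J$. Split $w=(v,x^1,\dots,x^J,y)$, with $x^q\in\mathbb R^n$, $y\in\mathbb R^{50Jn}$ and $v\in\mathbb R^D$, so that $D\ge d/2$. Define

$$\tau=\tau_K,\qquad \nu=\sqrt\tau\asymp\frac1{nm},\qquad s=\nu\sqrt D\asymp\sqrt\alpha,\qquad \rho=c_0s,$$

where $c_0$ is a small absolute constant. The clock is $R=\|v\|^2/s^2$.

**Definition 3.1. (Program)** A program consists of:

- a threshold $b\in[0,\lambda\nu]$;
- for each round $q\le J$, a query $\phi^q(\sigma^{<q},z)\in\mathbb R^n$ with $\|\phi^q\|_1\le1$, which may depend on the earlier answers $\sigma^1,\dots,\sigma^{q-1}\in\{0,1\}^n$;
- a table of slopes $h(\sigma,z)\in[-1,1]$, indexed by $\sigma=(\sigma^1,\dots,\sigma^J)$.

The auxiliary scales are

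$$\iota=\nu/\lambda,\quad \ell=\lambda^2\nu,\quad a=\lambda^7\nu,\quad r=\lambda^2\nu\sqrt n,\quad \kappa=\lambda^5,\quad \omega=\lambda^{-5}.$$

*Steps and clips.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_{u,u'}(t)=\chi(\frac{t-u}{u'-u})$, which passes from $0$ at $u$ to $1$ at $u'$.

Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(t)=t$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Write $[t]_u=u\psi(t/u)$, applied coordinatewise to vectors.

*Gates.* With $\Delta=1/(10J)$ and $l_q=1.9-(5q-1)\Delta$, let

$$g_q=\chi_{l_q+4\Delta,\,l_q+3\Delta}\cdot\chi_{l_q+\Delta,\,l_q+2\Delta},\qquad \tilde g_q=\chi_{l_q-\omega,\,l_q-2\omega}.$$

*Bits.* Let $\sigma^q_i(x)=\mathbf 1[x^q_i>b]$, and set

$$\Gamma(x^q)=\chi_{1/2,1/4}\Big(\sum_ie^{-8\lambda(x^q_i-b)^2/a^2}\Big),\qquad \Gamma_{<q}=\prod_{q'<q}\Gamma(x^{q'}).$$

Call $x^q$ *frozen* if $|x^q_i-b|\ge a/2$ for all $i$. Then $\Gamma=1$ near every frozen block, and $\Gamma=0$ near every point where a bit changes.

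*Directions.* Choose unit vectors $c_\sigma\in\mathbb R^{50Jn}$ with pairwise inner products at most $1/4$. Random vectors succeed with positive probability, because $4^{Jn}e^{-50Jn/32}<1$. The cones $\{\langle c_\sigma,y\rangle\ge0.8\|y\|\}$ then meet only at $0$. With $p=\langle c_\sigma,y\rangle$, put

$$\Lambda_\sigma(y)=p\,\chi_{r/4,r/2}(p)\,\chi_{0.8,0.85}(p/\|y\|),\qquad \Lambda_\sigma(0)=0.$$

The loss of the program is

$$f(w,z)=\tfrac12\|w\|^2-\chi_{1/4,1/2}(R)\,\Psi(w,z)+\sum_\sigma h(\sigma,z)\Lambda_\sigma(y), \tag{2}$$

where

$$\begin{aligned}\Psi={}&\textstyle\sum_q g_q(R)\,\Gamma_{<q}\,\big\langle\phi^q(\sigma^{<q}(x),z),[x^q]_\ell\big\rangle&&\text{(query)}\\&+\textstyle\sum_q\tilde g_q(R)\,\frac\kappa2\big\|[x^q-b\mathbf 1]_a\big\|^2&&\text{(latch)}\\&+\chi_{1.3,1.2}(R)\,\Gamma_{<J+1}\;r\,[\langle c_{\sigma(x)},y\rangle]_r&&\text{(encoder)}\\&+\textstyle\rho\,\big[\sum_\sigma\Lambda_\sigma(y)\big]_s&&\text{(amplifier).}\end{aligned}$$

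In the last stage, $R$ falls from about $2$ or more toward $1$, and the gates open in order. Each query writes a noisy answer into $x^q$, and the latch pushes its coordinates away from $b$. The encoder moves $y$ into the cone of $c_\sigma$. The amplifier then carries it outward, provided that the empirical slope $h_S(\sigma)$ is small.

### 3.2 Analysis

All proofs are in the Supplement.

**Landscape and Trajectory**

**Theorem 3.1. (Landscape)** *Under Assumption 2.2, the loss (2) satisfies Assumption 2.1 with an absolute constant $L$ and with $\beta\le n$. If $h_Q(\sigma)\ge0$ for all $\sigma$, then $F_Q$ is well-conditioned with $\theta=1$ and $\mu=1/16$. Moreover $F_Q(0)=0$ and*

$$F_Q(w)\ge\tfrac14\|w\|^2+\sum_\sigma h_Q(\sigma)\Lambda_\sigma(y). \tag{3}$$

**Theorem 3.2. (DP-SGD runs the program)** *Under Assumption 2.2, run stagewise DP-SGD on (2) with any dataset $S$. There are an event $\mathcal G$ of probability at least $1/10$ and vectors $\gamma^1,\dots,\gamma^J$ that are standard Gaussian given $\mathcal G$, such that the following holds. With conditional probability $1-o(1)$, uniformly in $S$, all $|\gamma^q_i|\le\lambda$ and some $\sigma$ has two properties.*

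*(i) Let $\varphi$ be coordinate $i$ of $\phi^q_S(\sigma^{<q})$. There is a number $u$ of the same sign as $\varphi$ (zero if $\varphi=0$), with $|u|\ge c\min\{|\varphi|,\ell\}$, such that $X=\nu\sqrt{l_q}\,\gamma_i^q+u$ satisfies*

$$X\ge b+4\iota\ \Rightarrow\ \sigma^q_i=1,\qquad X\le b-4\iota\ \Rightarrow\ \sigma^q_i=0 .$$

*(ii) If $0\le h_S(\sigma)\le\rho/2$, then $\Lambda_\sigma\ge\rho/4$ at the output, and no projection is ever active.*

**Excess Population Risk**

**Theorem 3.3. (Conditions holding with high probability)** *Fix $\zeta>0$. Under Assumption 2.2, for large $n$ there are a distribution $P$ and a loss satisfying Assumption 2.1 with $\beta\le n$, such that $F_P$ is well-conditioned, $F_S$ is well-conditioned with probability at least $1-2e^{-cn\alpha}$, and stagewise DP-SGD has*

$$\mathrm{Pop}\ge n^{-\zeta}\sqrt\alpha .$$

Here $n\alpha\ge\lambda^{28}$, so the failure probability is superpolynomially small.

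**Theorem 3.4. (Conditions holding for every dataset)** *Under Assumption 2.2, for large $n$ there are a distribution $P$ and a loss satisfying Assumption 2.1 with $\beta\le n$, such that $F_Q$ is well-conditioned for every distribution $Q$, and stagewise DP-SGD has*

$$\mathrm{Pop}\ge c\min\{\alpha e^{c\epsilon_\alpha},\sqrt\alpha\}.$$

**Remark 2.** Take $d=n^{3/2}$, where U-1 states $\tilde O(n^{-1/2})$. At $\epsilon=1$ and $\delta=n^{-2}$, Theorem 3.3 gives $n^{-1/4-\zeta}$. At $\epsilon=\ln(1/\delta)=C\ln n$ with $C$ large, Theorem 3.4 gives $\tilde\Omega(n^{-1/4})$. So under either reading of the assumptions, U-1 cannot hold for all $\epsilon$ with a constant independent of $\beta$.

For $d=n\,\mathrm{polylog}\,n$, the same examples show that its exponent $1/2$ cannot be improved. Nonprivate empirical risk minimization attains $O(1/n)$ by Proposition 3.5(a) below.

**Remark 3.** Both theorems also hold without projection, and with the last iterate of the final stage as output. For $K=1$ they concern ordinary constant-step DP-SGD.

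**Tightness**

**Proposition 3.5.** *Let Assumption 2.1 hold, and let $F_P$ have a minimizer in $\mathcal W$. Suppose an algorithm outputs points of $\mathcal W$ and has excess empirical risk at most $\mathcal E$ on each dataset whose risk is well-conditioned.*

*(a) If $F_S$ is well-conditioned with probability at least $1-p_0$, then*
$$\mathrm{Pop}\le L\sqrt{2\mathcal E/\mu}+2L^2/(\mu n)+8p_0 .$$

*(b) If every $F_S$ is well-conditioned and the algorithm is $(\epsilon,\delta)$-DP, then*
$$\mathrm{Pop}\le2e^\epsilon\mathcal E+5e^\epsilon L^2/(\mu n)+(2+L^2/\mu)\,\delta .$$

*(c) Under Assumption 2.2, with $c_4\le1/4$ and the largest allowed $K$, stagewise DP-SGD has $\mathcal E=O(\alpha)$.*

Parts (a) and (c) give the upper bound $O(\sqrt\alpha)$ in both rows of the table. When $\epsilon_\alpha\le\ln(1/\alpha)$, part (b) with parameters $(\epsilon_\alpha,\alpha)$ gives $O(\alpha e^{\epsilon_\alpha})$ in the second row. For larger $\epsilon_\alpha$, the minimum in that row equals $\sqrt\alpha$.

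## 4 Conclusion

In high dimension and without a bound on the condition number, star-convexity and the PL condition do not prevent DP-SGD from overfitting. When they hold with high probability, the square-root conversion from empirical to population risk is optimal up to $n^\zeta$. When they hold for every dataset, privacy gives protection that decays exponentially in $\epsilon_\alpha$. We leave open lower bounds with momentum switched on, the range $d<n\ln^{30}n$, and the exact dependence on $\beta$.

## References

[Abadi et al., 2016] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. *CCS*.

[Amir et al., 2021] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*.

[Annamalai, 2024] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*.

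[Bassily et al., 2014] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

[Bassily et al., 2019] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*.

[Charles and Papailiopoulos, 2018] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*.

[Dwork et al., 2006] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*.

[Dwork et al., 2015] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*.

[Feldman, 2016] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

[Feldman et al., 2020] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

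[Forney, 1966] G. D. Forney. *Concatenated Codes*. MIT Press.

[Kang et al., 2022] Y. Kang, Y. Liu, J. Li, W. Wang. Sharper utility bounds for differentially private models. arXiv:2204.10536.

[Karimi et al., 2016] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.

[Lei and Ying, 2021] Y. Lei, Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*.

[Maddison et al., 2014] C. Maddison, D. Tarlow, T. Minka. A* sampling. *NeurIPS*.

[Nishikawa et al., 2026] N. Nishikawa, S. Takakura, S. Hasegawa. Escaping iterative parameter-space noise: Differentially private learning with a hypernetwork. arXiv:2606.26772.

[Schliserman et al., 2025] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*.

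[Steinke et al., 2024] T. Steinke et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186.

[Xu and Chen, 2026] R. Xu, K. Chen. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881.

[Zhang et al., 2021] Q. Zhang, J. Ma, J. Lou, L. Xiong. Private stochastic non-convex optimization with improved utility rates. *IJCAI*.

## Supplement

We repeatedly use $c/\lambda\le n\nu\le C\lambda$ and $n\tau\lambda^{30}/2\le s^2\le1$. In particular, $r=o(\rho)$.

### A Proof of Theorem 3.1

**Building blocks.** Where $\nabla\Gamma\ne0$, the sum inside $\Gamma$ is at most $1/2$. A summand with $|x_i-b|\le a$ has derivative at most $16\lambda/a$ times its value, and there $|x_i|\le2a$. For any other summand, $(a+|x_i|)$ times its derivative is $O(\lambda n^{-8})$. Hence

$$\sum_i(a+|x_i|)\,|\partial_i\Gamma|=O(\lambda),\qquad \|\nabla^2\Gamma\|=O(\lambda^2/a^2).$$

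The loss is smooth, because $\Gamma$ vanishes near the discontinuities of $\sigma(x)$.

On the support of $\Lambda_\sigma$ we have $p\asymp\|y\|\ge r/4$. So $\|\nabla\Lambda_\sigma\|=O(1)$ and $\|\nabla^2\Lambda_\sigma\|=O(1/r)$. The angular factor is constant along rays, which gives

$$0\le\Lambda_\sigma\le\langle\nabla\Lambda_\sigma,y\rangle\le\Lambda_\sigma+O(r). \tag{4}$$

**Sizes of the terms.** Leaving out the gates in $R$, the terms of $\Psi$ obey these bounds up to constants.

| Term | Value and radial derivative | Gradient norm | Hessian norm |
|---|---|---|---|
| query | $\lambda\ell$ | $1+\lambda\ell/a$ | $1/\ell$ |
| latch | $n\kappa a^2$ | $\sqrt n\,\kappa a$ | $\kappa$ |
| encoder | $\lambda r^2$ | $r+\lambda r^2/a$ | $(1+\lambda r/a)^2$ |
| amplifier | $\rho s$ | $\rho$ | $\rho/r$ |

The first three values are $O(n\tau\lambda^{19})$. The gates have first derivative $O(1/\omega)$ and second derivative $O(1/\omega^2)$, both supported on $R\le2$. There $\|\nabla R\|=O(1/s)$, $\|\nabla^2R\|=2/s^2$ and $\langle\nabla R,w\rangle\le4$. With their gates included, the first three terms therefore have

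$$\text{value and radial derivative }O(s^2\lambda^{-6}),\qquad v\text{-gradient }O(s\lambda^{-6}). \tag{5}$$

The amplifier is multiplied only by the fixed gate $\chi_{1/4,1/2}$, so it keeps the bounds in the table.

**Regularity.** At most one $g_q$ and one $\Lambda_\sigma$ are nonzero at any point. The quantities $\lambda\ell/a$, $\sqrt n\kappa a$, $r$ and $\lambda r^2/a=n\nu/\lambda^2$ are all $o(1)$. Thus $\|\nabla f(w,z)-w\|\le L-1$ on $\mathbb R^d$, for an absolute constant $L$. Since $f(0,z)=0$, both bounds of Assumption 2.1 hold on $\mathcal W$.

Every Hessian bound in the table is $o(n)$, and so is $1/r$. The terms involving derivatives of gates are $O(1/(\omega s))=o(n)$. Hence $\beta\le n$.

**Landscape.** The middle term of (2) is supported on $\|w\|^2\ge s^2/4$. For small $c_0$, its value and radial derivative are at most $s^2/16\le\|w\|^2/4$ in absolute value. Let $\Lambda=\sum_\sigma h_Q(\sigma)\Lambda_\sigma\ge0$. By (4),

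$$\tfrac14\|w\|^2+\Lambda\ \le\ F_Q\ \le\ \tfrac34\|w\|^2+\Lambda\ \le\ \langle\nabla F_Q,w\rangle .$$

This proves (3) and star-convexity about the unique minimizer $0$. It also gives $\|\nabla F_Q\|^2\ge F_Q^2/\|w\|^2\ge F_Q/4$, which implies the PL condition. ∎

### B Proof of Theorem 3.2

We analyze the run without projection and check at the end that it stays in $\mathcal W$.

**Step 1: the event $\mathcal G$.** Draw in advance the index $\hat\jmath_k$ returned by each stage. Let $Z$ be the run on the loss $\frac12\|w\|^2$ with the same initial point, noise and indices. Given the indices, each iterate of $Z$ has law $\mathcal N(0,VI)$, and within stage $k$,

$$V_j=\tau_k+(V_0-\tau_k)(1-\eta^k)^{2j}.$$

Since $2\tau_{k+1}\le\tau_k\le3\tau_{k+1}$, we have $V\ge2\tau$ up to the start of stage $K$.

Also $\mathbb E(1-\eta^k)^{2\hat\jmath_k}\le1/H\le1/8$. By induction, the variance at the start of stage $k$ has mean at most $6\tau_k$, because $\tau_k+6\tau_k/8\le6\tau_{k+1}$.

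Let $\mathcal G$ be the event that stage $K$ starts with $V\le12\tau$ and that $\eta^K\hat\jmath_K\ge6$. These conditions are independent and have probabilities at least $1/2$ and $1/5$. Fix indices in $\mathcal G$.

**Step 2: noise bounds.** In stage $K$ write $\eta=\eta^K$. Call $\eta j$ the *time* and $w-\nabla F_S(w)$ the *force*. Then

$$w_j=Z_j+U_j+N_j,\qquad U_j=\sum_{j'<j}\eta(1-\eta)^{j-1-j'}\,(\text{force at }w_{j'}),$$

where $N_j$ is the same weighted sum of the mini-batch errors. The weights sum to at most one. With probability $1-o(1)$ the following hold.

- **(G1)** At every iterate of $Z$, $\|Z^v\|=(1\pm2\lambda/\sqrt D)\sqrt{DV}$, all coordinates are at most $\lambda\sqrt V$ in absolute value, and $Z^y$ lies in none of the cones.
- **(G2)** In stage $K$, each coordinate of $\sum\eta\xi_j$ over any interval of duration $t$ is at most $2\lambda\nu\sqrt t$ in absolute value.
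- **(G3)** $\max_j\|N_j\|\le n^{-5/4}=o(\iota)$.

For (G1) and (G2), take a union bound over polynomially many events. Each has probability $O(e^{-\lambda^2/2})$ or, for the cones, at most $2^{Jn}e^{-16Jn}$.

For (G3), the mini-batch errors are martingale differences bounded by $2L$. Summation by parts and Doob's inequality give $\mathbb E\max_j\|N_j\|^2=O(\eta)=O(n^{-3})$.

**Step 3: the clock.** Before stage $K$, (G1) shows that $Z$ has $R>1.9$ and avoids the cones. There $\nabla f(w,z)=w$ for every $z$, so the run coincides with $Z$.

In stage $K$ let $\bar R_j=V_j/\tau\in[1,12]$. While $R\ge1/2$, the force on $v$ is $O(s\lambda^{-6})$ by (5). By induction,

$$|R(w_j)-\bar R_j|=O(\lambda^{-6})\le\omega\qquad\text{for all }j.$$

The deterministic sequence $\bar R_j$ starts at $2$ or above and crosses $[1.2,2]$ at speed $\Theta(1)$. It is below $1.1$ from time $3$ on.

**Step 4: the rounds.** For round $q$, define three indices:

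- $j_1$, the last index with $\bar R\ge l_q$;
- $j_2$, the first index with $\bar R\le l_q-3\omega$;
- $j_3$, the first index with $\bar R\le l_q-\Delta/2$.

The latch is off through $j_1$ and fully on from $j_2$. Query $q$ is off from $j_1$. Later queries and the encoder are off through $j_3$. Also $\eta(j_2-j_1)=O(\omega)$ and $\eta(j_3-j_2)\ge c$.

We show by induction on $q$ that $x^q$ is frozen, with constant bits $\sigma^q$, from $j_3$ on. The earlier blocks are then frozen before $g_q$ opens.

*Writing the answer.* Through $j_1$, the force on $x_i^q$ is $g_q(R)\,\varphi\,\psi'(x^q_i/\ell)$, which never has the sign opposite to $\varphi$. The gate equals one for a time at least $c$. During that period, either the corresponding coordinate of $U$ reaches $\ell/2$ in absolute value, or $|x^q_i|\le\ell$ throughout and the force equals $\varphi$.

That coordinate then decays by at most a constant factor before $j_1$. Its value $u$ at $j_1$ therefore has the sign and size claimed in (i).

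Let $\gamma^q$ be the $x^q$-block of $Z_{j_1}/\sqrt{V_{j_1}}$. Since $V_{j_1}=(l_q+O(\eta))\tau$, we have $|x^q_i-X|\le\iota$ at $j_1$.

*Latch dynamics.* Fix $i$ and let $e_j$ be the value of $x^q_i-b$ at index $j$. For $j\ge j_1$, provided that $j\le j_3$ or $x^q$ is frozen,

$$e_{j+1}=e_j+\eta\big(-e_j-b+\tilde g_q(R)\,\kappa\,[e_j]_a\,\psi'(e_j/a)\big)-\eta\xi_{j,i}. \tag{6}$$

There is no mini-batch error here, since this partial derivative does not depend on $z$. We derive three facts from (6). The first two also hold with signs reversed.

*(a) If $e_{j_1}\ge3\iota$, then $e_{j_2}\ge2\iota$.* While $0\le e\le3\iota$, the drift is at least $-(b+3\iota)$. An excursion below $3\iota$ of duration $O(\omega)$ therefore loses $O(\omega\lambda\nu+\lambda\nu\sqrt\omega)=o(\iota)$, by (G2).

*(b) Let $\varsigma\in\{\iota,a/2\}$. If $e\ge2\varsigma$ at some index $j\ge j_2$, then $e>\varsigma$ for as long as (6) applies.* An excursion below $2\varsigma$ starts above $1.9\varsigma$. On $[\varsigma,2\varsigma]$ the drift is $(\kappa-1)e-b\ge\kappa\varsigma/2$. After time $t$ in this band,

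$$e\ge1.9\varsigma+\kappa\varsigma t/2-2\lambda\nu\sqrt t>\varsigma,$$

because $\varsigma/2+\kappa\varsigma t/2\ge\varsigma\sqrt{\kappa t}\ge\lambda^{3/2}\nu\sqrt t$.

*(c) With probability $1-o(1)$, every coordinate has $|e_j|>a$ for some $j\in[j_2,j_3]$.* While $|e|\le a$, (6) is the linear recursion

$$e_{j+1}=(1+\eta(\kappa-1))e_j-\eta b-\eta\xi_{j,i}.$$

Run this recursion from $e_{j_2}$ until $j_3$. Given the history at $j_2$, its final value is Gaussian with variance at least $\eta\tau e^{c\kappa}$. It lies in $[-a,a]$ with probability at most $n^{O(1)}e^{-c\lambda^5/2}$. A union bound proves (c).

By (c), and (b) with $\varsigma=a/2$, the block is frozen at $j_3$. Then (6) continues to apply, and (b) keeps the block frozen with constant bits. Facts (a) and (b) with $\varsigma=\iota$ give (i).

**Step 5: encoding.** By (G1) and (G3), $\|Z^y_j+N^y_j\|=O(\lambda\nu\sqrt n)=o(r)$. Thus no force acts on $y$ before the encoder opens, and by then all blocks are frozen.

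Assume $0\le h_S(\sigma)\le\rho/2$. We claim that $U^y_j=u_jc_\sigma$ with $0\le u_j\le s/2$.

Suppose this holds at $j$. If $u_j\le r/5$, every $\Lambda_{\sigma'}$ vanishes near $y$. Otherwise $y$ has cosine at least $0.9$ with $c_\sigma$. In both cases, with $p=\langle c_\sigma,y\rangle=u_j\pm o(r)$, the force on $y$ is $c_\sigma$ times

$$\chi_{1.3,1.2}(R)\,r\,\psi'(p/r)+(\rho-h_S(\sigma))\,\frac{d}{dp}\big(p\,\chi_{r/4,r/2}(p)\big). \tag{7}$$

This number lies in $[0,r+O(\rho)]\subset[0,s/2]$, which proves the claim at $j+1$.

From time $3$ on, (7) is at least $r$ when $p\le r$, and at least $\rho/2\ge r$ when $p\ge r/2$. So from time $4.5$ on, $u_j\ge0.6r$ and $p\ge r/2$. From time $6$ on, $u_j\ge0.3\rho$ and $\Lambda_\sigma=p\ge\rho/4$. On $\mathcal G$ this includes the output.

**Step 6: projections.** Before stage $K$, $\|w\|^2=O(d\tau_1)=O(2^K\alpha)$. In stage $K$, $\|v\|=O(s)$. Along the run, the force on a coordinate of $x$ vanishes outside $[-3a,3a]$, so $\|x\|=O(a\sqrt n)=o(s)$.

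Finally, $\|y\|\le s$ until the encoder opens, which suffices for (i). Under the hypothesis of (ii) this bound holds throughout. For small $c_*$, all these iterates lie in $\mathcal W$. ∎

### C Proof of Theorem 3.3

Choose $J$ with $3/(J+6)<\zeta$. In this section put

$$p=\lfloor n^{1/(J+6)}\rfloor,\quad N=p^J,\quad \Sigma=\sqrt{n/N}=(1+o(1))p^3,\quad t_q=\Sigma\lambda^{-2q},\quad M=\lceil\lambda^3\rceil .$$

Let $P$ be uniform on $[N]$. Let $n_i$ count the occurrences of $i$ in $S$, and set $G_i=n_i-n/N$. For large $n$, $\Sigma/2\le\mathbb E|G_i|\le\Sigma$. By Bernstein's inequality, $\max_i|G_i|\le\lambda\Sigma$ with probability $1-o(1)$.

**Scores on a tree.** Arrange $[N]$ as the leaves of a complete $p$-ary tree of height $J$, and identify each node with its set of leaves $I$. A *label* of $I$ is a vector $u\in\{\pm1\}^I$.

For every internal node and each of its labels, draw an independent standard Gumbel variable $\mathfrak g_I(u)$. A leaf has score $Y_{\{i\}}(u)=G_iu_i$. A node of height $q\ge1$ has score

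$$Y_I(u)=\sum_{I'\text{ child of }I}Y_{I'}(u|_{I'})+t_q\,\mathfrak g_I(u).$$

At the root, $Y(u)=\langle G,u\rangle+\Omega(u)$, where $\Omega$ does not depend on $S$. Let $\mathcal L_I(t)$ be the set of labels whose score is within $t$ of $\max Y_I$.

**Lemma C.1.** *The Gumbel variables can be fixed so that $\max_u|\Omega(u)|\le4N\Sigma/\lambda^2$ and, with probability $1-o(1)$ over $S$, every node $I$ of height $q\ge1$ satisfies:*

1. *$|\mathcal L_I(3t_q)|\le M$;*
2. *if $q\ge2$ and $u\in\mathcal L_I(t_q)$, then $u|_{I'}\in\mathcal L_{I'}(t_{q-1})$ for every child $I'$.*

*Proof.* Fix $S$ and a node $I$, and condition on the scores of its children. Write $Y_I(u)=A_u+t_q\mathfrak g_I(u)$. The variables $e^{-Y_I(u)/t_q}$ are independent exponentials with rates $e^{A_u/t_q}$. Let $\Theta$ be the total rate and $\mathsf p(u)=e^{A_u/t_q}/\Theta$.

The smallest exponential is at most $\lambda^2/\Theta$, except with probability $e^{-\lambda^2}$. In that case each label in $\mathcal L_I(3t_q)$ has its exponential at most $e^3\lambda^2/\Theta$. The number of such labels is a sum of independent indicators with mean at most $e^3\lambda^2$. By a Chernoff bound, property 1 fails with probability $O(e^{-\lambda^2})$.

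A label $u$ lies in $\mathcal L_I(t)$ exactly when it is the maximizer after $t$ is added to $A_u$. Hence

$$\Pr[u\in\mathcal L_I(t)]\le e^{t/t_q}\,\mathsf p(u),\qquad \mathbb E|\mathcal L_I(t)|\le e^{t/t_q}. \tag{8}$$

The distribution $\mathsf p$ is a product over the children. A child label more than $jt_{q-1}$ below that child's maximum has marginal probability at most $e^{-j\lambda^2}$. By (8), property 2 fails with conditional probability at most

$$e\sum_{I'}\sum_{j\ge1}\big|\mathcal L_{I'}((j+1)t_{q-1})\big|\,e^{-j\lambda^2}.$$

By (8) applied to the children, this has expectation $O(pe^{-\lambda^2})$. A union bound over the at most $N$ internal nodes gives both properties with probability $1-o(1)$, uniformly in $S$.

Finally, $\Pr[|\mathfrak g|>t]\le2e^{-t}$ and internal nodes have $|I|\ge p$. So with probability $1-o(1)$, all $|\mathfrak g_I(u)|\le2|I|$. Then $|\Omega|\le2N\sum_qt_q\le4N\Sigma/\lambda^2$. Averaging over $S$ and applying Markov's inequality yields a fixed choice as claimed. ∎

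**The queries.** Take $b=0$. Each node will receive a list of at most $M$ labels, and a leaf lists both of its labels. Round $q$ estimates $C_I(u)=\sum_{i\in I}u_in_i$ for every listed label of every node $I$ of height $q-1$.

The estimate starts from a guess. For a leaf, the guess is $u_in/N$. For any other node, it is the sum of the children's estimates.

Take a grid of spacing $t_J/(2p)$ that spans the interval of radius $\lambda\Sigma$ about the guess and stays within $2\lambda\Sigma$ of it. It has $M'=O(p\lambda^{2J+1})$ points. For each grid point $\vartheta$, use one coordinate of $\phi^q$ for

$$z\ \mapsto\ \frac{u_z\mathbf 1[z\in I]-\vartheta/n}{3MM'} .$$

The estimate is the largest grid point with answer $1$, or the lowest grid point if there is none.

Now consider a node of height $q$. Each combination of its children's listed labels has an estimated score, since the Gumbel terms are fixed numbers. The node lists the $M$ combinations with the highest estimates, or all of them if there are fewer. Let $\hat u(\sigma)$ be the highest at the root.

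This is a valid program. It uses at most $NMM'\le n$ coordinates per round, and we set the rest to zero. Whatever the earlier answers, a grid point of $I$ is within $4\lambda\Sigma|I|$ of $(n/N)\sum_{i\in I}u_i$, because the subtree has at most $2|I|$ nodes. So $|\vartheta|\le2|I|n/N$, and $\|\phi^q\|_1\le(MM'+2MM')/(3MM')=1$.

**The answers find a near-maximizer.** Suppose that $S$ satisfies Lemma C.1, that $\max_i|G_i|\le\lambda\Sigma$, and that $\sigma$ is as in Theorem 3.2.

If $|C_I(u)-\vartheta|\ge t_J/(2p)$, the corresponding query has $|\varphi|\ge p/(n\lambda^{O(1)})\ge\ell$. Since $c\ell$ is much larger than $\lambda\nu$, Theorem 3.2(i) shows that its answer is the true sign. Each estimate therefore has error at most $t_J/p$, provided that its guess has error at most $\lambda\Sigma$.

That proviso holds at the leaves. At higher nodes, induction shows that the guess has error at most $t_J$. So every estimated score at height $q$ has error at most $t_J\le t_q$.

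We claim that the list of each node $I$ of height $q\ge1$ contains $\mathcal L_I(t_q)$. Every member of that set is a combination of listed child labels. This is immediate for $q=1$, and follows from property 2 and induction for $q\ge2$.

Any combination whose estimate is at least that of such a member belongs to $\mathcal L_I(3t_q)$. By property 1 there are at most $M$ of these, which proves the claim. At the root we obtain

$$Y(\hat u(\sigma))\ge\max Y-2t_J. \tag{9}$$

**The slopes.** Let $\bar Y=\mathbb E_S\max Y$. For each $\sigma$, with $u=\hat u(\sigma)$, define

$$h(\sigma,z)=\frac13\Big(\frac{\bar Y-\Omega(u)}n+\frac\rho4-u_z+\frac1N\sum_iu_i\Big).$$

We have $\bar Y=\mathbb E\|G\|_1\pm4N\Sigma/\lambda^2$ and $N\Sigma/n=1/\Sigma$. Hence $|h|\le1$, and for every $\sigma$,

$$h_P(\sigma)\ge\frac1{7\Sigma},\qquad h_S(\sigma)=\frac13\Big(\frac{\bar Y-Y(u)}n+\frac\rho4\Big).$$

Changing one sample changes $\max Y$ by at most $2$. By McDiarmid's inequality, $|\max Y-\bar Y|\le n\rho/4$ except with probability $2e^{-n\rho^2/32}$. On that event every $h_S(\sigma)$ is nonnegative. Theorem 3.1 then gives the claims about $F_S$ and $F_P$.

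On the same event, (9) and $2t_J/n\le\rho/4$ show that the realized $\sigma$ has $h_S(\sigma)\le\rho/2$. By Theorem 3.2(ii) and (3), $F_P(w^K)\ge\rho/(28\Sigma)$ with probability at least $1/10-o(1)$. Since $\min F_P=0$,

$$\mathrm{Pop}\ge c\sqrt\alpha\;n^{-3/(J+6)}\ge n^{-\zeta}\sqrt\alpha .\qquad∎$$

### D Proof of Theorem 3.4

Take $J=1$, so that $l_1=1.5$. Let $P$ be uniform on $[n]$, let $\phi(z)$ be minus the $z$-th standard basis vector, and put $h(\sigma,z)=\sigma_z$. Since $h\ge0$, every $F_Q$ is well-conditioned by Theorem 3.1.

In Theorem 3.2(i), a point absent from $S$ has $u=0$. A point present in $S$ has $u\le-c/n\le-c'm\,\nu\sqrt{1.5}$, for a constant $c'>0$.

Let $\bar\Phi$ be the standard Gaussian upper tail, and define $t$ by $\bar\Phi(t)=\rho/100$. Then $t\asymp\sqrt{\ln(1/\alpha)}$ and $t\le\sqrt{2\lambda}$. Put

$$t'=\min\{c'm,t\},\qquad b=\nu\sqrt{1.5}\,(t-t'+4/\lambda).$$

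A point $i$ present in $S$ can have $\sigma_i=1$ only if $\gamma_i>t$. So $h_S(\sigma)\le\frac1n\sum_j\mathbf 1[\gamma_{z_j}>t]$. By Markov's inequality, this is at most $\rho/2$ with probability at least $0.98$ given $\mathcal G$.

An absent point has $\sigma_i=1$ whenever $\gamma_i\ge t-t'+8/\lambda$. These events are independent, and each has probability at least $\frac12\bar\Phi(t-t')\ge\rho/200$. With probability $1-o(1)$, at least $n/3$ points are absent. Since $n\rho\to\infty$, a Chernoff bound gives $h_P(\sigma)\ge\bar\Phi(t-t')/12$ with conditional probability $1-o(1)$.

Theorem 3.2(ii) and (3) now give $\mathrm{Pop}\ge c\rho\,\bar\Phi(t-t')$. If $t'=t$, this is of order $\sqrt\alpha$. Otherwise $t'=c'm$, and shifting the Gaussian density gives

$$\bar\Phi(t-t')\ge e^{tt'-t'^2/2}\,\bar\Phi(t)\ge e^{c'mt/2}\rho/100 .$$

As $\rho^2\asymp\alpha$ and $mt\asymp\epsilon_\alpha$, the theorem follows. ∎

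### E Proof of Proposition 3.5

**(a)** This is the argument of [Charles and Papailiopoulos, 2018], with a failure event added. Call a dataset good if its risk is well-conditioned. Let $w_S$ be the minimizer of $F_S$ for good $S$, and a fixed point of $\mathcal W$ otherwise.

For good neighbors $S,S'$, adding (1) for the two risks gives $\mu\|w_S-w_{S'}\|^2\le\frac{2L}n\|w_S-w_{S'}\|$. The replace-one identity then gives

$$\mathbb E[F_P(w_S)-F_S(w_S)]\le2L^2/(\mu n)+4p_0 .$$

Also $\mathbb EF_S(w_S)\le\min F_P+2p_0$. By (1) and Jensen's inequality, the output $w$ has $\mathbb E[F_P(w)-F_P(w_S)]\le L\sqrt{2\mathcal E/\mu}+2p_0$. Add the three bounds.

**(b)** We use the standard comparison, under DP, between a training point and a fresh point [Bassily et al., 2014; Dwork et al., 2015]. Let $w^*$ minimize $F_P$. Put $g(z)=\nabla f(w^*,z)$, which has mean zero under $P$, and $\Delta_w(z)=f(w,z)-f(w^*,z)$.

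For any distribution $Q$, apply the PL inequality at $w^*$ to a dataset drawn from $Q^n$ and average. For every $w$ this gives

$$\int\Delta_w\,dQ\ge-\frac1{2\mu}\Big(\Big\|\int g\,dQ\Big\|^2+\frac{L^2}n\Big). \tag{10}$$

Let $P_w$ be the law of a uniformly chosen training point given the output $w$. By privacy, the measure $P'_w=(P-e^\epsilon P_w)_+$ has expected mass at most $\delta$.

Put $\varkappa=e^{-\epsilon}/2$. The measure $Q_w=P_w-\varkappa(P-P'_w)$ is nonnegative and has mass in $[1/2,1]$. By Jensen's inequality, $\mathbb E\|\int g\,dP_w\|^2\le L^2/n$. Hence $\mathbb E\|\int g\,dQ_w\|^2\le2L^2/n+2\varkappa^2L^2\delta$.

Applying (10) to the normalization of $Q_w$, and using $|\Delta_w|\le2$,

$$-\frac1{2\mu}\Big(\frac{5L^2}n+4\varkappa^2L^2\delta\Big)\le\mathbb E\int\Delta_w\,dQ_w\le\mathcal E-\varkappa\,\mathrm{Pop}+2\varkappa\delta .$$

Rearranging proves (b).

**(c)** We follow the stagewise argument of [Zhang et al., 2021]. Let $\mathcal E_k$ be the excess empirical risk after stage $k$, and let $w^k$ be that stage's output. Expand $\|w_{j+1}-w_S\|^2$, use quasi-convexity, and sum over the stage. With (1), this gives

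$$\mathcal E_k\le\frac{\mathbb E\|w^{k-1}-w_S\|^2}{2\theta H}+\frac{\eta^k(L^2+d\pi^2)}{2\theta}\le\frac{\mathcal E_{k-1}}4+\frac{\eta^k(L^2+d\pi^2)}{2\theta}.$$

Since $\mathcal E_0\le2$, we get $\mathcal E_K\le2\cdot4^{-K}+\eta^K(L^2+d\pi^2)/\theta=O(\alpha)$. ∎
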